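# Learning the Optimal Policy in Stochastic Bandits with Delay-Dependent Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the B2DEP model of Cella and Cesa-Bianchi, pulling an arm lowers its expected payoff for an unknown, arm-dependent number of rounds, according to an unknown law shared by all arms. With $k$ arms and horizon $T$, their algorithm has regret $\widetilde O(\sqrt{kT}+k^2)$ against the best *ranking* policy, provided that it is given the ordering of the arms. We obtain the same bound, up to logarithmic factors, against the *optimal* policy and without the ordering. The bound depends on no gap and on no delay parameter, and it is minimax optimal up to logarithms when $T\ge k^3$. We also give a polynomial-time algorithm that learns the ranking and its cutoff together, with regret $\widetilde O(\sqrt{kT})$ against the best ranking policy for every $T\ge k$.

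## 1 Introduction

A listener who has just heard a song of some genre may need time before enjoying that genre again. A recommender must then learn both what the listener likes and how quickly each preference comes back. Cella and Cesa-Bianchi (2020) formalized this task as a bandit problem called B2DEP. Each arm has its own baseline payoff and recovery time, and one function describes the fraction of the baseline lost before recovery.

Since planning in this model is NP-hard, they compete with ranking policies, which cycle through the arms with the largest baselines. Their main learning result (their Theorem 3) bounds the regret against the best ranking policy $\pi_{\rm ghost}$ by
$$O\Big(k^2\ln\ln T+\sqrt{kT\big(\ln\tfrac k\delta+\ln\ln\ln T\big)}\Big)$$
with probability $1-\delta$. This result has two limitations. First, $\pi_{\rm ghost}$ can trail the optimal policy by an amount linear in $T$. Second, the ordering of the baselines must be known. Their procedure for finding it needs a bound on the recovery times, and its cost diverges as two baselines approach each other. They leave open the problem of learning the ranking and the cutoff simultaneously.

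We remove both limitations. In Section 4 we show that any fixed list of pulls yields confidence intervals whose total width on that list is governed by $\sqrt{kT}$, however many arm–delay pairs it contains. In Section 5 we extend these intervals to pairs that were not observed. In Section 6 we combine the two steps with an entropy-regularized form of optimism. This gives our main result, regret $\widetilde O(\sqrt{kT}+k^2)$ against the optimal policy using $O(\ln^2T)$ batches. Hence, for $T\ge k^3$, the minimax regret of B2DEP matches that of ordinary stochastic bandits up to logarithms.

That algorithm optimizes over all schedules and is not computationally efficient. In Section 7 we restrict it to policies that cycle through an arbitrary list of distinct arms. It then runs in polynomial time, and a variant removes the term $k^2$.

## 2 Related works

Laforgue et al. (2022) study a model containing B2DEP and prove regret $\widetilde O(kT^{3/4})$ against the optimal policy, also with an inefficient algorithm. We adopt their idea of using the first pull of each arm in a block for calibration.

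For arbitrary nondecreasing recovery functions, Simchi-Levi, Zheng and Zhu (2021) prove regret $\widetilde O(k\sqrt T)$ against a constant fraction of the optimum. They ask whether the dependence on the number of arms can be reduced to a square root, and suggest that structure shared by the arms may help. Our main theorem achieves this in B2DEP, against the optimum itself. Other approximate benchmarks are considered by Kleinberg and Immorlica (2018) for concave recovery, by Basu et al. (2019) for known blocking times, and by Papadigenopoulos, Caramanis and Shakkottai (2022) for monotone recovery. Cesa-Bianchi et al. (2026) compete with periodic policies in adversarial blocking bandits, where the minimax rate is $T^{2/3}$.

Several of our tools come from elsewhere. Confidence bands for monotone functions based on local averages are classical (Dümbgen, 2003). Király and Theran (2013) and Chen, Xi and Yu (2024) estimate entries of a rank-one matrix along paths of observed entries. We find many short disjoint paths using the greedy spanner of Althöfer et al. (1993), arranged in layers as in Koutis (2014). In our problem, however, the payoff matrix has rank one only on an unknown region, and the learner pays for the entries it observes. The counting argument of Section 5 is a form of sample compression (Littlestone and Warmuth, 1986). Maximizing the entropy of an occupancy measure by Frank–Wolfe steps was proposed for exploration by Hazan et al. (2019).

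## 3 The B2DEP setting

Let $\mathcal K=\{1,\dots,k\}$, with $2\le k\le T$. If arm $i$ is pulled $\tau$ rounds after its previous pull, it returns a payoff in $[0,1]$ whose expectation, given the past, is
$$\mu_i(\tau)=\big(1-f(\tau)\,\mathbb I\{0<\tau\le d_i\}\big)\mu_i .$$
A first pull has $\tau=0$. The baselines $\mu_i\in[0,1]$, the delay parameters $d_i$, and the nonincreasing function $f:\mathbb N\to[0,1]$ are unknown. The learner knows only $k$ and $T$.

Let $G_T(\pi)$ be the expected total payoff of a policy $\pi$. A *schedule* is a sequence in $\mathcal K^T$. Expected payoffs are determined by the sequence of pulls, so the optimum $G_T^*=\max_\pi G_T(\pi)$ is attained by a schedule.

We write $\Pi_{\rm all}$ for the class of all schedules, and $\Pi_{\rm cyc}$ for the *cyclic* ones, which repeat a list of distinct arms. Every ranking policy is cyclic. The two classes can be far apart. If $k=2$, $f\equiv1$, $d_1=d_2=2$ and $\mu_1=1$, then cyclic schedules earn at most $2$, while repeating $1,2,2$ earns at least $T/3$.

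A *cell* is a pair $c=(i,\tau)\in\mathcal K\times\{1,\dots,T\}$, and an *array* is a real function on cells. The array $\theta(i,\tau)=\mu_i(\tau)$ is nondecreasing in $\tau$. Every position of a schedule, except the first occurrence of each arm, has a cell given by its arm and its delay. Let $x_\pi(c)$ be the number of positions of $\pi$ with cell $c$, divided by $T$. Then
$$T\langle x_\pi,\theta\rangle\le G_T(\pi)\le T\langle x_\pi,\theta\rangle+k. \tag{1}$$
For a class $\Pi$, put $v=\max_{\pi\in\Pi}\langle x_\pi,\theta\rangle$. The *loss* of a round is $v$ minus its conditional expected payoff. By (1), the regret against $\Pi$ is at most $k$ plus the expected total loss.

A *segment* $\sigma$ is a run of $|\sigma|$ consecutive positions of a schedule in $\Pi$. Positions keep the cells they have in that schedule, and $A(\sigma)$ denotes the sum of an array $A$ over these cells. A pull is *calibrated* if its arm occurs earlier in the segment. Whenever the segment is played, a calibrated pull has exactly the delay of its cell.

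The next two facts are proved in the supplementary material. Throughout,
$$\Lambda=\lceil10\ln T\rceil,$$
and $O(\cdot)$ hides only absolute constants.

**Fact 1.** *Let $\Pi$ be $\Pi_{\rm all}$ or $\Pi_{\rm cyc}$. After any history, playing any prefix of a segment $\sigma$, possibly the empty one, has loss at most $|\sigma|v-\theta(\sigma)+4k$.*

**Fact 2.**

(a) *If some pulls and coefficients $a_t$ are fixed in advance, the weighted sum of their payoffs differs from its mean by at most $\sqrt{\Lambda\sum_ta_t^2}$, except with probability $2e^{-2\Lambda}$.*

(b) *Let $X$ be a sum of independent variables in $[0,b]$, and let $u>0$. Each of the inequalities $X\le2\mathbb EX+bu$ and $\mathbb EX\le2X+2bu$ fails with probability at most $e^{-u}$.*

(c) *A multigraph with $q\le2T$ non-isolated vertices and no cycle of length at most $\Lambda$ has at most $2q$ edges.*

## 4 Learning from a fixed list of pulls

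A *box* is a pair of arrays $0\le L\le U\le1$, both nondecreasing in $\tau$. Its *width* is $W=U-L$, and it is *valid* if $L\le\theta\le U$.

To *impose* $\theta(i,\tau)\le z$, we replace $U(i,\tau')$ by $\min\{U(i,\tau'),z\}$ for all $\tau'\le\tau$. Lower bounds are imposed symmetrically, on all $\tau'\ge\tau$. Imposing a true bound preserves validity. If $L\le U$ is ever violated, the learner *aborts*, which means that it pulls arm 1 until the end.

Call $c=(i,\tau)$ *certified* if $L(c)>0$ and $U(c)<L(i,T)$. In a valid box this implies $0<\theta(c)<\mu_i$, so $\tau\le d_i$ and
$$\ln\theta(c)=\ln\mu_i+\ln(1-f(\tau)).$$
View cells as edges of a bipartite graph between arms and delays. If $c=(i,\tau)$ is certified and $c_1,\dots,c_q$ is a path of certified cells from arm $i$ to delay $\tau$, then $q$ is odd and telescoping gives
$$\ln\theta(c)=\ln\theta(c_1)-\ln\theta(c_2)+\dots+\ln\theta(c_q). \tag{2}$$

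A *plan* is a sequence of at most $T$ pulls, some of which are marked. Each marked pull must be preceded in the plan by a pull of the same arm, so its cell is known in advance. Let $N^\circ(c)$ be the number of marked pulls with cell $c$, and set $\gamma=(200\Lambda)^{-2}$.

**Algorithm 1** (`Refine`). *Input: a box $(L,U)$ and a plan.*

1. Play the plan. For each arm, sort its marked pulls by delay, breaking ties by time, and let $c_1,\dots,c_m$ be their cells. For all $a\le b$, let $\bar Y$ be the average payoff of pulls $a,\dots,b$ and impose
$$\theta(c_a)\le\bar Y+\sqrt{\tfrac{\Lambda}{b-a+1}},\qquad\theta(c_b)\ge\bar Y-\sqrt{\tfrac{\Lambda}{b-a+1}}.$$
Call the result $(L',U')$.
2. Call a marked pull *sharp* if its cell is certified in $(L',U')$ and satisfies $1/T\le W'\le\gamma U'$. Group the sharp pulls by the powers of two $\alpha,\omega$ such that $U'\in(\alpha/2,\alpha]$ and $W'\in(\omega/2,\omega]$.
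3. Regard each group as a bipartite multigraph with one edge per pull. Scan its edges, placing each in the first of the layers $1,2,\dots$ in which its endpoints are not yet joined by a path of at most $\Lambda$ edges. Assign $j$ paths to a pull in layer $j$: one such path from each earlier layer, and the pull itself.
4. Play the plan again. For a sharp pull $t$ with cell $c_t$ and new payoff $Y_t$, set
$$Z_t=\ln U'(c_t)+Y_t/U'(c_t)-1.$$
5. For each sharp pull, with cell $c$, group $(\alpha,\omega)$ and layer $j$, let $\widehat Z$ be the average over its $j$ paths of the alternating sum of the $Z_t$. Impose
$$e^{\widehat Z-\rho}\le\theta(c)\le e^{\widehat Z+\rho},\qquad\rho=\frac{2\Lambda}{\alpha}\Big(\gamma\omega+\frac1{\sqrt j}\Big).$$
Return the resulting box $(L'',U'')$.

The first play uses only monotonicity. It takes care of all pulls except the sharp ones. On those, identity (2) is available and the logarithm is nearly linear, so the second play can share information across arms.

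**Lemma 1.** *If $(L,U)$ is valid, then with probability at least $1-T^{-10}$ every imposed bound is true and*
$$\langle N^\circ,W''\rangle\le8\Lambda\gamma\,\langle N^\circ,W\rangle+O\big(\Lambda^{5/2}\sqrt{kT}\big).$$

*Proof.* **Validity.** In line 1, the mean of $\bar Y$ lies between $\theta(c_a)$ and $\theta(c_b)$, so Fact 2(a) applies. Now condition on a first play that makes $(L',U')$ valid. This fixes all groups and paths.

For a sharp pull $t$, put $z=\theta(c_t)/U'(c_t)\in[1-\gamma,1]$. Since $0\le z-1-\ln z\le(1-z)^2$ on $[\frac12,1]$,
$$0\le\mathbb EZ_t-\ln\theta(c_t)\le\big(W'(c_t)/U'(c_t)\big)^2\le2\gamma\omega/\alpha .$$
By (2), $\widehat Z$ estimates $\ln\theta(c)$ with bias at most $2\Lambda\gamma\omega/\alpha$ in absolute value. Its $j$ paths are edge-disjoint, so it involves at most $j\Lambda$ payoffs, each with a coefficient of magnitude at most $2/(j\alpha)$. Fact 2(a) bounds its deviation by $2\Lambda/(\alpha\sqrt j)$. The two errors sum to $\rho$. The total failure probability is at most $2(T^2+T)e^{-2\Lambda}\le T^{-10}$.

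**Pulls that are not sharp.** Fix an arm with $m$ marked pulls, sorted as in line 1. By construction,
$$U'(c_a)-L'(c_b)\le2\sqrt{\Lambda/(b-a+1)}\qquad(a\le b). \tag{3}$$
A pull that is not sharp is of at least one of three types.

The first type has $W'<1/T$. Over all arms, these pulls have total width at most 1.

The second type has $U'\ge L'(i,T)$. These pulls form a suffix $a,\dots,m$, and $U'(c_a)\ge L'(c_m)$. For $j$ in this suffix,
$$W'(c_j)\le\big(U'(c_j)-L'(c_m)\big)+\big(U'(c_a)-L'(c_j)\big).$$
By (3), their total width is at most $8\sqrt{\Lambda m}$.

The third type has $W'\ge1/T$ and $W'>\gamma U'$. It includes the remaining pulls with $L'=0$. Split the pulls with $U'\ge1/T$ into $O(\Lambda/\gamma)$ consecutive runs, on each of which $\min U'\ge(1-\gamma/2)\max U'$. If pull $j$ is of the third type and its run starts at $a$, then
$$W'(c_j)\le\tfrac\gamma2U'(c_j)+U'(c_a)-L'(c_j)\le\tfrac12W'(c_j)+2\sqrt{\Lambda/(j-a+1)}.$$
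Summing within runs and applying Cauchy–Schwarz across them gives total width $O(\Lambda\sqrt{m/\gamma})=O(\Lambda^2\sqrt m)$.

Summing over arms, the pulls that are not sharp contribute $O(\Lambda^2\sqrt{kT})$.

**Sharp pulls.** For a sharp pull in layer $j$,
$$W''\le U''\ln(U''/L'')\le2\alpha\rho\le8\Lambda\gamma W+4\Lambda/\sqrt j. \tag{4}$$
Each endpoint of an edge in layer $j$ meets all of the layers $1,\dots,j$, so its degree in the group is at least $j$. By Fact 2(c), layer $j$ has at most $2\,\#\{u:\deg u\ge j\}$ edges. The sum of $j^{-1/2}$ over the group is therefore at most $4\sum_u\sqrt{\deg u}$.

Let $a_i$ and $b_\tau$ count the marked pulls of arm $i$ and of delay $\tau$. There are at most $\Lambda^2$ groups, so by Cauchy–Schwarz the sum of $j^{-1/2}$ over all sharp pulls is at most
$$4\Lambda\Big(\sum_i\sqrt{a_i}+\sum_\tau\sqrt{b_\tau}\Big).$$
The first sum is at most $\sqrt{kT}$. The delays of one arm within the plan add up to at most $T$, so $\sum_\tau\tau b_\tau\le kT$ and
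$$\sum_\tau\sqrt{b_\tau}\le\Big(\sum_\tau\tau b_\tau\Big)^{1/2}\Big(\sum_{\tau\le T}\frac1\tau\Big)^{1/2}\le\sqrt{kT\Lambda}.$$
Summing (4) completes the proof. ∎

## 5 Extending the estimates to unobserved cells

Starting a new segment can cost $k$, so we can afford few segments. We therefore need narrow intervals on a small random sample of segments to imply narrow intervals on the rest.

Call $(i,\tau)$ *short* if $\tau\le k$, and *long* otherwise. Monotonicity will suffice for long cells. For short cells we use the following operation, called `Propagate`, which makes no pulls.

Given a box $(L,U)$, form the graph of certified short cells, with edge lengths $\ell(c)=\ln(U(c)/L(c))$. For each of its edges $c$, take a shortest path between the endpoints and impose the upper and lower bounds on $\theta(c)$ given by (2) and the input box. This preserves validity. The two bounds have ratio $e^{{\rm dist}(c)}$, where ${\rm dist}(c)$ is the length of the path. Hence the new width $W^+$ satisfies
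$$W^+(c)\le U(c)\min\{1,{\rm dist}(c)\}. \tag{5}$$

**Lemma 2.** *There are an absolute constant $C_0$ and a family $\mathcal F$ of nonnegative arrays vanishing on long cells, depending only on $k$ and $T$, with $\ln|\mathcal F|\le C_0k\Lambda^2$ and the following property. For every valid box, some $A\in\mathcal F$ satisfies*
$$W^+\le A\le12\Lambda(W+1/T)\qquad\text{on all short cells.}$$

*Proof.* For $z\in[0,1]$, let $r(z)$ be the least power of two that is at least $\max\{z,1/T\}$. This function is nondecreasing, takes $O(\Lambda)$ values, and satisfies $z\le r(z)\le2(z+1/T)$.

Scan the certified short cells with $\ell(c)\le1$ in order of increasing length. Keep a cell unless its endpoints are already joined by a path of at most $\Lambda$ kept cells. Let $H$ be the resulting graph, with lengths $r(\ell(c))$, and let ${\rm dist}_H(c)$ be the distance in $H$ between the endpoints of $c$. By Fact 2(c), $H$ has at most $4k$ edges. For every certified short cell $c$, writing $y=\min\{1,\ell(c)\}$, we have
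$$\min\{1,{\rm dist}(c)\}\le\min\{1,{\rm dist}_H(c)\}\le\Lambda\,r(y).$$
The second inequality follows from the scanning order if $\ell(c)\le1$, and is trivial otherwise.

Fix an arm $i$ and put $b=L(i,T)$. Its short cells split into three consecutive intervals, on which we define $A$ as follows.

- Where $L=0$ and $U<b$, we have $W=U$. Set $A=r(U)$.
- On certified cells, set $A=r(U)\min\{1,{\rm dist}_H\}$.
- Where $U\ge b$, we have $W=(U-b)+(b-L)$ with both terms nonnegative. Set $A=r(U-b)+r(b-L)$.

In the first and third cases, $W^+\le W\le A\le2W+4/T$. In the second, $W^+\le A$ by (5). Moreover $y\le2(1-e^{-\ell(c)})=2W/U$, so
$$A\le4\Lambda(U+1/T)(y+1/T)\le4\Lambda(2W+3/T).$$

The array $A$ is determined by the weighted graph $H$ together with, for each arm, two breakpoints and four monotone functions on intervals of $\{1,\dots,k\}$ with values in the range of $r$. There are $e^{O(k\Lambda)}$ choices of $H$ and $(k+1)^{O(\Lambda)}$ choices per arm. Let $\mathcal F$ consist of all arrays described in this way. ∎

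## 6 Learning the optimal policy

Our policy $\pi_{\rm ent}$ works in stages and takes a class $\Pi\in\{\Pi_{\rm all},\Pi_{\rm cyc}\}$ as input. Let $\eta=T^{-3}$ and
$$\psi(z)=\int_0^z\ln\frac{1+\eta}{u+\eta}\,du .$$
On $[0,1]$ this function is concave and satisfies $0\le\psi(z)\le\Lambda z$. Given the box $(L_s,U_s)$ of stage $s$, define
$$F_s(p)=\langle p,U_s\rangle+\sum_cW_s(c)\,\psi(p(c)).$$
The first term is the optimistic payoff. The second is an entropy in which each cell is weighted by its uncertainty. We use a mixture $p_s=\sum_{\pi\in\Pi}\lambda_s(\pi)x_\pi$ such that
$$\langle\nabla F_s(p_s),x_\pi-p_s\rangle\le1/T\qquad\text{for all }\pi\in\Pi. \tag{6}$$
Any maximizer of $F_s$ over mixtures qualifies.

Set $M=32(C_0+1)k\Lambda^2$ for $\Pi_{\rm cyc}$, and $M=32(C_0+1)k\Lambda^2+\sqrt{T/k}$ for $\Pi_{\rm all}$. For a large absolute constant $C_1$, set
$$R=C_1\big(\Lambda^{7/2}\sqrt{kT}+\Lambda kM\big),\qquad\beta=R/M\ge4 .$$

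**Algorithm 2** ($\pi_{\rm ent}$). *Start with $L_1\equiv0$ and $U_1\equiv1$, and stop as soon as $T$ pulls have been made. For $s=1,\dots,\Lambda^2$:*

1. Find $\lambda_s$ and $p_s$ satisfying (6). Let $w_s=\langle p_s,W_s\rangle$.
2. If $w_s\le R/T$, *commit*: draw $\pi\sim\lambda_s$ and follow it, from its first position, for all remaining rounds.
3. Otherwise let $n_s=R/w_s<T$. Give weight $w_s+W_s(c)$ to a position with cell $c$, and weight $w_s$ to a position without a cell. Cut each schedule in the support of $\lambda_s$, from left to right, into maximal segments of weight at most $\beta$.
4. Select each segment of each such $\pi$ independently with probability $n_s\lambda_s(\pi)/T$. If more than $11M$ segments are selected, abort.
5. Concatenate the selected segments and mark their calibrated pulls. Apply `Refine` and then `Propagate` to obtain $(L_{s+1},U_{s+1})$.

*If the loop ends, abort.*

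Line 3 chooses the length of a stage so that its expected total uncertainty is $R$ per play. We will see that each stage removes most of the uncertainty on its own mixture, and that the entropy term prevents the next mixtures from repeatedly moving to other uncertain cells.

**Theorem 1.** *On every instance of B2DEP, Algorithm 2 run with $\Pi_{\rm all}$ chooses its pulls in $O(\ln^2T)$ batches and satisfies*
$$G_T^*-G_T(\pi_{\rm ent})=O\Big(\sqrt{kT}\,\ln^{13/2}T+k^2\ln^6T\Big).$$

When $f\equiv0$, B2DEP is the ordinary stochastic bandit problem. There, for $T\ge k$, every policy has regret $\Omega(\sqrt{kT})$ on some Bernoulli instance (Auer et al., 2002, Theorem 5.1 and its proof). So Theorem 1 is tight up to logarithms for $T\ge k^3$.

The proof uses two lemmas, which hold for both classes. Say that stage $s$ *succeeds* if it is completed with a valid box and
$$\langle p_s,W_{s+1}\rangle\le w_s/4. \tag{7}$$

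**Lemma 3.** *Suppose that stage $s$ starts with a valid box and does not commit. With conditional probability at least $1-T^{-5}$, it either succeeds or reaches the horizon without aborting.*

*Proof.* Drop the index $s$. Let $\mathcal S$ be the set of selected segments, and let $N(c)$ count their positions with cell $c$. Then $\mathbb EN=np$, and the expected total length of $\mathcal S$ is $n$. Every segment satisfies
$$W(\sigma)\le\beta,\qquad|\sigma|\le\beta/w\le T/M .$$
Positions have weight at most 2, so all segments of a schedule except the last have weight at least $\beta/2$. The mean weight of a schedule under $\lambda$ is $2Tw$. Hence
$$\mathbb E|\mathcal S|\le\frac nT\Big(\frac{4Tw}{\beta}+1\Big)\le5M. \tag{8}$$

We apply Fact 2(b) three times. First, $|\mathcal S|\le10M+\Lambda\le11M$ except with probability $T^{-10}$.

Second, for $A\in\mathcal F$, the sum of $\min\{A,W\}$ over a segment is at most $\beta$. So, except with probability $T^{-10}$, all $A\in\mathcal F$ satisfy
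$$n\langle p,\min\{A,W\}\rangle\le2\langle N,A\rangle+2\beta(\ln|\mathcal F|+\Lambda)\le2\langle N,A\rangle+R/16. \tag{9}$$

Third, a segment has at most $1+T/(kM)$ positions with a long cell of any given arm. So, except with probability $kT^2e^{-\Lambda}\le T^{-7}$, every arm $i$ and every interval $I\subseteq\{k+1,\dots,T\}$ satisfy
$$n\sum_{\tau\in I}p(i,\tau)\le2\sum_{\tau\in I}N(i,\tau)+2\Lambda\Big(1+\frac T{kM}\Big). \tag{10}$$

Assume that these events hold. If the concatenation is longer than $T$, the horizon is reached during its first play. Otherwise it is a plan, and we also assume the event of Lemma 1. The total failure probability is at most $4T^{-7}\le T^{-5}$. It remains to prove (7) when the stage is completed.

Let $(L'',U'')$ be the output of `Refine`, and let $W^+$ be the final width. We have $\langle N^\circ,W\rangle\le11M\beta=11R$, and at most $11kM$ pulls of the plan are unmarked. Lemma 1 gives
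$$\langle N,W''\rangle\le88\Lambda\gamma R+O\big(\Lambda^{5/2}\sqrt{kT}+kM\big). \tag{11}$$

For short cells, take the array $A$ that Lemma 2 provides for $(L'',U'')$. On these cells $W^+\le\min\{A,W\}$. Using (9) and $\sum_cN(c)\le T$,
$$n\sum_{c\text{ short}}p(c)W^+(c)\le24\Lambda\Big(1+\sum_{c\text{ short}}N(c)W''(c)\Big)+\frac R{16}.$$

Long cells have no mass under $p$ when $\Pi=\Pi_{\rm cyc}$. For $\Pi_{\rm all}$, monotonicity shows that
$$\{\tau>k:L''(i,\tau)\le z<U''(i,\tau)\}$$
is an interval for every $i$ and $z$. Apply (10) to it, integrate over $z\in[0,1]$, and sum over arms. Since $M\ge\sqrt{T/k}$ and $W^+\le W''$,
$$n\sum_{c\text{ long}}p(c)W^+(c)\le2\sum_{c\text{ long}}N(c)W''(c)+4\Lambda\sqrt{kT}.$$

Adding the two bounds and using (11),
$$n\langle p,W^+\rangle\le2112\Lambda^2\gamma R+\frac R{16}+O\big(\Lambda^{7/2}\sqrt{kT}+\Lambda kM\big).$$
The first term is below $R/16$ by the choice of $\gamma$. The last is at most $R/8$ when $C_1$ is large enough. As $R=nw$, this proves (7). ∎

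**Lemma 4.** *If stages $1,\dots,s-1$ succeed, then*
$$v-\langle p_s,\theta\rangle\le(1+\Lambda)w_s+1/T. \tag{12}$$
*If also $w_s>R/T$, then $s<\Lambda^2$.*

*Proof.* Write $\Phi_j=F_j(p_j)$ for $j\le s$. Validity gives $F_j(x_\pi)\ge\langle x_\pi,\theta\rangle$ and $U_j\le\theta+W_j$. Together with concavity, (6), and $\psi(z)\le\Lambda z$, this yields
$$v-1/T\le\Phi_j\le\langle p_j,\theta\rangle+(1+\Lambda)w_j\le v+(1+\Lambda)w_j, \tag{13}$$
which implies (12).

The gap between $\psi$ and its tangent at $z$ is
$$B(y,z)=\psi(z)+\psi'(z)(y-z)-\psi(y)=(y+\eta)\ln\frac{y+\eta}{z+\eta}-(y-z)\ge0 .$$
The inequality $a\ln(a/b)\ge2a-eb$ shows that also $B(y,z)\ge y-2z-\eta$. Let $j<s$. Since $U_{j+1}\le U_j$ and $W_{j+1}\le W_j$, condition (6) gives
$$\begin{aligned}\Phi_{j+1}\le F_j(p_{j+1})&\le\Phi_j+\frac1T-\sum_cW_j(c)\,B\big(p_{j+1}(c),p_j(c)\big)\\&\le\Phi_j+\frac1T-\sum_cW_{j+1}(c)\big(p_{j+1}(c)-2p_j(c)-\eta\big)\\&\le\Phi_j-w_{j+1}+\frac{w_j}2+\frac2T .\end{aligned}$$
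The last step uses (7) and $kT\eta\le1/T$.

Define the potential $\Psi_j=\Phi_j-v+1/T+w_j$. Suppose that $w_s>R/T$. Then $w_j>R/T\ge2\Lambda/T\ge8/T$ for all $j\le s$. By (13), $w_j\le\Psi_j\le2\Lambda w_j$. The preceding display now gives
$$\Psi_{j+1}\le\Psi_j-\frac{w_j}4\le\Big(1-\frac1{8\Lambda}\Big)\Psi_j .$$
Since $\Psi_1\le2\Lambda$ and $\Psi_s>2\Lambda/T$, we obtain $s<1+8\Lambda\ln T<\Lambda^2$. ∎

*Proof of Theorem 1.* Condition on the history before a stage $s$ whose predecessors all succeeded.

If the stage commits, apply Fact 1 to the whole drawn schedule. By (12), the expected loss is at most
$$T\big(v-\langle p_s,\theta\rangle\big)+4k=O(\Lambda R).$$
Otherwise, apply Fact 1 to both scheduled plays of every selected segment. This also covers plays that are cut short or never started. By (8) and (12), the expected loss of these plays is at most
$$2\,\mathbb E\sum_{\sigma\in\mathcal S}\big(|\sigma|v-\theta(\sigma)+4k\big)\le2n_s\big(v-\langle p_s,\theta\rangle\big)+40kM=O(\Lambda R).$$

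The probability that the conclusion of Lemma 3 fails at some such stage is at most $\Lambda^2T^{-5}$, and all later rounds then lose at most $T$. If it never fails, Lemma 4 shows that the algorithm commits or reaches the horizon before the loop ends. The regret is therefore
$$O(\Lambda^3R)+\Lambda^2T^{-4}+k=O\big(\Lambda^{13/2}\sqrt{kT}+\Lambda^6k^2\big).$$
Each stage consists of at most two plays, each fixed before it starts, which gives the bound on batches. ∎

## 7 Learning the ranking and the cutoff together

We now compete with $\Pi_{\rm cyc}$. This class contains $\pi_{\rm ghost}$ whatever the ordering of the baselines, so we never need to separate two nearly equal baselines. A *switch* occurs when the learner starts a new segment of a cyclic schedule. Running times count real operations, including $\ln$ and $\exp$, at unit cost.

**Theorem 2.** *There are policies that know only $k$ and $T$, run in time polynomial in $k$ and $T$, and have the following expected regret against the best cyclic schedule on every instance of B2DEP:*

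(a) *regret $O\big(\sqrt{kT}\ln^{13/2}T+k^2\ln^6T\big)$, with $O(k\ln^4T)$ switches;*

(b) *regret $O\big(\sqrt{kT}\ln^{11/2}T\big)$.*

Part (a) recovers, up to logarithms, both the regret and the number of switches that Cella and Cesa-Bianchi obtain with a known ordering. Part (b) matches the $\Omega(\sqrt{kT})$ lower bound up to logarithms for every $T\ge k$.

*Proof.* (a) Run Algorithm 2 with $\Pi_{\rm cyc}$. The proof of Theorem 1 applies unchanged, and at most $22M\Lambda^2+1=O(k\Lambda^4)$ segments are played. For the running time, it suffices to find in polynomial time a mixture of polynomial support satisfying (6).

Let $A\ge0$ be an array. In a list of length $m$, placing arm $i$ in position $j$ contributes $\lfloor(T-j)/m\rfloor A(i,m)/T$ to $\langle x_\pi,A\rangle$. Thus we can maximize $\langle x_\pi,A\rangle$ by trying each $m$ and listing the $m$ arms with the largest $A(i,m)$ in decreasing order.

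Start from $p=x_\pi$ for any cyclic $\pi$, and apply this rule to $A=\nabla F_s(p)\ge0$. If the maximizer $\pi$ violates (6), replace $p$ by $p+\xi(x_\pi-p)$ with $\xi=T^{-4}/4$. Since $|\psi''|\le T^3$ and $\|x_\pi-p\|_2\le2$, this raises $F_s$ by at least
$$\xi/T-2\xi^2T^3=T^{-5}/8 .$$
As $0\le F_s\le1+\Lambda$, there are $O(\Lambda T^5)$ steps.

(b) We restrict the list lengths and realize each mixture more economically. Let $\varepsilon=\sqrt{k/T}$ and
$$\mathcal M=\big\{\min\{k,\lfloor(1+\varepsilon)^j\rfloor\}:j\ge0\big\},$$
so that $k|\mathcal M|=O(\Lambda\sqrt{kT})$. Let $\Pi$ consist of the cyclic schedules with list length in $\mathcal M$, and define $v$ for this class.

For a list $S$ of $m$ distinct arms, put $g(S)=\frac1m\sum_{i\in S}\mu_i(m)$. Its schedule satisfies
$$g(S)-2k/T\le\langle x_\pi,\theta\rangle\le g(S). \tag{14}$$
Some $m'\in\mathcal M$ lies in $[m,(1+\varepsilon)m]$. By monotonicity, padding $S$ to length $m'$ lowers $g$ by at most $\varepsilon$. So every cyclic schedule earns at most $Tv+O(\sqrt{kT})$, and it suffices to bound the loss relative to $v$.

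Run Algorithm 2 on $\Pi$ with $R=C_2\Lambda^{5/2}\sqrt{kT}$, where $C_2$ is a large constant. Keep $n=R/w$, but replace the random plan by the following one, based on the wrap-around rule of McNaughton (1959). For $m\in\mathcal M$, let $\nu_m$ be the probability that $\lambda$ gives to lists of length $m$. Then
$$p(i,m)\le\nu_m/m,\qquad\sum_ip(i,m)=\nu_m(1-m/T).$$
Take a table with $m$ columns and $q=\lceil n\nu_m/m\rceil$ rows. Fill it column by column with $\lfloor np(i,m)\rfloor$ consecutive copies of each arm $i$. The copies fit, and at most $3k$ entries stay blank. The plan reads the tables one after another, row by row, and pulls arm 1 at each blank.

An arm has at most $q$ copies, so they lie in distinct rows and form at most two vertical runs. Every copy except the first of a run is therefore pulled with delay exactly $m$, unless a blank intervenes. Each blank spoils at most one copy. Mark the remaining copies, which are all but at most $5k$ per table. Including the rounding, we get
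$$N^\circ\le np,\qquad\|np-N^\circ\|_1\le6k|\mathcal M|.$$
For a completed stage, on the event of Lemma 1,
$$n\langle p,W''\rangle\le8\Lambda\gamma R+O\big(\Lambda^{5/2}\sqrt{kT}\big)\le R/4 .$$
Thus the conclusion of Lemma 3 holds. So does Lemma 4, whose proof needs only (6), (7), nested valid boxes, and $R\ge2\Lambda$.

It remains to bound the loss of a stage. Let $v'=v+2k/T$. Define the *deficit* of a row of length $m$ as $mv'$ minus the expected payoffs of its marked pulls. These pulls are of distinct arms at delay $m$, so the deficit is nonnegative by (14). A fully played row loses at most its deficit, and a partly played row loses at most $k$. The plan has length at most $n+k|\mathcal M|$. Even if truncated, its two plays therefore lose at most
$$2\big((n+k|\mathcal M|)v'-\langle N^\circ,\theta\rangle\big)+k\le2n\big(v-\langle p,\theta\rangle\big)+O(k|\mathcal M|)=O(\Lambda R).$$
A committing stage is bounded as before, since the proof of Fact 1 applies to every class of cyclic schedules. Summing as in Theorem 1 gives regret $O(\Lambda^3R)$. The running time is bounded as in (a). ∎

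## 8 Conclusions

We showed that the optimal policy of B2DEP can be learned with regret $\widetilde O(\sqrt{kT}+k^2)$ without any knowledge of the instance, and that the best ranking policy can be learned in polynomial time with regret $\widetilde O(\sqrt{kT})$.

Our bounds hold in expectation. Their logarithmic factors are larger than those obtained by Cella and Cesa-Bianchi for a known ordering, and we have not tried to make the constants or running times practical. Two questions remain: whether the term $k^2$ is necessary against the optimal policy when $T<k^3$, and whether $O(k\ln\ln T)$ switches suffice when the ordering is unknown.

## Supplementary material

### Proof of Fact 1

We first show that every segment satisfies
$$\theta(\sigma)\le|\sigma|v+3k. \tag{15}$$
Let $b=|\sigma|$, and assume $1\le b\le T$, since the empty case is trivial.

For $\Pi_{\rm all}$, repeat the arms of $\sigma$ forever in both directions. Calibrated pulls keep their delays, so each period has expected payoff at least $\theta(\sigma)-k$. By averaging, some window of $T$ positions has expected payoff at least $T(\theta(\sigma)-k)/b$. When this window is viewed as a schedule, at most $k$ positions lose their cells. Thus $Tv\ge T(\theta(\sigma)-k)/b-k$, which gives $\theta(\sigma)\le bv+2k$.

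For any class of cyclic schedules, let $\sigma$ come from a list $S$ of length $m$, and put $g=\frac1m\sum_{i\in S}\mu_i(m)$. Then $\theta(\sigma)\le\lceil b/m\rceil mg\le bg+k$. Also $Tv\ge(\lfloor T/m\rfloor-1)mg\ge Tg-2k$. These two inequalities give (15).

Now split $\sigma$ into the played prefix $\sigma'$ and the remainder $\sigma''$. All but at most $k$ pulls of $\sigma'$ are calibrated, so its loss is at most
$$|\sigma'|v-\theta(\sigma')+k=\big(|\sigma|v-\theta(\sigma)\big)+\big(\theta(\sigma'')-|\sigma''|v\big)+k .$$
Apply (15) to $\sigma''$. ∎

### Proof of Fact 2

Part (a) is the Hoeffding–Azuma inequality for increments with conditional ranges of length $|a_t|$.

For (b), convexity and independence give
$$\mathbb Ee^{X/b}\le e^{(e-1)\mathbb EX/b},\qquad\mathbb Ee^{-X/b}\le e^{-(1-1/e)\mathbb EX/b}.$$
Apply Markov's inequality, using $e-1\le2$ and $1-1/e\ge1/2$.

For (c), the graph is simple because it has no cycle of length at most 2. If it had more than $2q$ edges, repeatedly deleting vertices of degree at most 2 would leave a nonempty subgraph of minimum degree at least 3. In that subgraph, the levels of a breadth-first search at least double in size until a cycle closes. There would then be a cycle of length at most $2\lceil\log_2q\rceil\le\Lambda$, a contradiction. ∎
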